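# Online Reinforcement Learning with $B$ Bits of Passive Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much regret an online reinforcement learning agent can save with $B$ bits of passive memory. The memory is written before the task is known, by an arbitrary encoder that knows the dynamics. With $S$ states, $A$ actions, horizon $H$ and $K$ episodes there are two regimes, separated by the number $D\asymp HS^2A$ of parameters that affect decisions. Below $D$, the minimax regret is $HK\min\{1,\sqrt{H^2SA/(B+HK)}\}$ up to logarithms. One bit of the best code is then worth one step of interaction, and no world model beats a replay buffer of the same size. Above $D$, the minimax regret is $\sqrt K\,2^{-B/(2D)}$ up to factors polynomial in $H,S,A$ and $\log K$. This rate is attained by a memory that becomes readable only after interaction, and no memory that is an accurate model on its own can attain it.

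## I. Introduction

Reinforcement learning (RL) algorithms carry experience forward in different forms. Deep Q-learning keeps raw transitions in a replay buffer [2], while model-based methods compress them into a model. Pattanaik and Varshney [1] call pre-collected experience *passive memory* and relate online regret to its divergence from the optimal occupancy measure. They leave open what can be gained when the contents of memory are actively chosen. We study the strongest form of such a choice: what is the least regret achievable with *any* memory of a given size, prepared before the task is revealed?

Psychology distinguishes *episodic* memory, which holds particular events, from *semantic* memory, which holds distilled knowledge. Lengyel and Dayan [3] argue that episodic control has an advantage when experience is scarce. In RL, van Hasselt et al. [4] find replay competitive with learned models. We compare the two forms when experience is unlimited and storage is scarce.

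Without memory, the minimax regret is $\widetilde\Theta(\min\{HK,\sqrt{H^3SAK}\})$ [5], [6], and the logarithms disappear for large $K$ [7]. Sharp results are also known for planning from samples [8], reward-free exploration [9], and learning with a reference policy [10]. Their lower bounds count samples and do not apply to an arbitrary summary of the dynamics. Richens et al. [11] and Yamin et al. [12] show that general agents must retain information about their environment, and [13], [14] use information theory to decide what an agent should learn. To our knowledge, the minimax regret as a function of the size of a task-agnostic memory was not previously known.

The difficulty is that memory and interaction can reinforce each other. A stored parity lets samples of one state-action pair reveal another. Related effects give polynomial savings in function inversion [15] and coded caching [16], so separate lower bounds for storage and sampling cannot simply be combined. We show that this reinforcement gives no worst-case gain for small memories and is essential for large ones.

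Our lower bounds adapt two ideas from one-way communication, the gap-Hamming problem [17] and augmented indexing [18]. Our algorithm combines the modular form of Wyner–Ziv coding [19], [20] with optimistic value iteration [21] and span truncation [22]. The contributions are as follows.

- We characterize the minimax regret in both regimes (Thm. 1).
- We prove that, below the model size, no encoding improves on a replay buffer by more than logarithmic factors, even with adaptive online interaction (Thms. 2 and 4).
- We find the exact exponent above the model size, including the exact dimension $D$, and give an efficient scheme that attains it (Thms. 3 and 5).
- We show that a regret-optimal large memory must be a poor model of the environment (Cor. 1.1).

Section II sets up the problem and the algorithms. Section III states the results, and Section IV lists what remains open. The longer proofs are in the Appendix.

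## II. Background, Notation, and Algorithm

### 1) Markov decision process with passive memory

We use finite spaces and a finite horizon, where the memoryless benchmark is known for every $K$. Throughout, $S,A,H\ge2$.

- **Environment:** An initial distribution $\mu_0$ and kernels $P_h(\cdot|s,a)$ for $1\le h<H$. A triple $x=(h,s,a)$ with $h<H$ is a *row*, and $P_x$ is its next-state distribution.
- **Task:** Rewards $R_h(s,a)\in[0,1]$ and a nonempty set of admissible actions at each $(h,s)$, for $h\le H$. Only admissible actions may be played, and $V^*,Q^*$ are the optimal values under this constraint. A task is *unrestricted* if every action is admissible. An *instance* is an environment together with a task.
- **Passive memory:** An encoder maps the environment and a random seed $U$ to $M\in\{0,1\}^B$. It does not see the task. This covers every rule for filling, purging or compressing a buffer during earlier interaction.
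- **Learner:** The learner receives $M$, $U$ and the task, and plays $K$ episodes. Its computation and working storage are unlimited, and its randomness is part of $U$. A *scheme* is an encoder together with a learner.
- **Regret:** The expected regret of episode $k$ is
$$r_k=\mathbb E\sum_{h=1}^H\big[V_h^*(s_h^k)-Q_h^*(s_h^k,a_h^k)\big],\tag{1}$$
which equals $V_1^*(\mu_0)$ minus the expected return.
- **Goal:** Determine $\mathfrak R(B,K)=\inf_{\text{schemes}}\sup_{\text{instances}}\sum_{k\le K}r_k$. The instance is fixed before $U$ is drawn.
- **Conventions:** The letters $c,C$ denote positive universal constants. The symbols $\widetilde O,\widetilde\Theta$ hide powers of $\log(HSAK(B+1))$. Mutual information $I$ is in nats and entropy $\mathsf H$ is in bits.

Partition the rows into *classes*. At stage $1$, the rows of each state form a class. At each later stage, all rows form one class. Adding the same zero-sum vector to every $P_x$ in a class changes no comparison between actions. The number of parameters left after removing these shifts is
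$$D=(S-1)\big[S(A-1)+(H-2)(SA-1)\big],$$
which lies between $HS^2A/8$ and $HS^2A$.

### 2) The replay scheme

The encoder stores $\lfloor B/(HSA\lceil\log_2S\rceil)\rfloor$ independent next states from each row. The learner either plans in the resulting empirical model or runs the online algorithm of [6], whichever has the better guarantee.

### 3) The residue scheme

Set
$$\nu=2^{\lfloor B/D\rfloor},\qquad \rho(n)=\sqrt{\frac{\log(HSAK)}{\max\{1,n\}}},\qquad n_0=\lceil K/\nu\rceil,\qquad \epsilon=\frac{8\rho(n_0)}{\nu}.$$
If $\nu<4$, store nothing and take $n_0=K$ instead.

*Encoder.* Let $m_x(z)=\lfloor P_x(z)/\epsilon\rfloor$ for $z<S$. Fix a row $x_0$ in each class. For every other row $x$ of the class, store $m_x(z)-m_{x_0}(z)$ modulo $\nu$. This takes $D\log_2\nu\le B$ bits and determines $m_x-m_y$ modulo $\nu$ for any two rows in a class.

*Learner.* Before each episode, perform the following steps.

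1. Let $n_x$ be the number of visits to $x$. Let $\bar P_x$ be the empirical distribution of its first $\min\{n_x,n_0\}$ samples, or the uniform distribution if there are none. Call $x$ *mature* if $n_x\ge n_0$.
2. For immature $x$, set $\hat P_x=\bar P_x$ and $e_x=2S\rho(n_x)$.
3. In each class with a mature row, choose one such row $y$. For each mature $x$ in the class and $z<S$, let $d_x(z)$ be the integer congruent to $m_x(z)-m_y(z)$ modulo $\nu$ that is nearest to $(\bar P_x(z)-\bar P_y(z))/\epsilon$. Set $\hat P_x(z)=\bar P_y(z)+\epsilon d_x(z)$, and choose $\hat P_x(S)$ so that the entries sum to one. Set $e_x=2S\epsilon$.
4. Starting from $Q_H=R_H$, compute
$$V_h(s)=\min\Big\{\max_aQ_h(s,a),\ H+\min_{s'}\max_aQ_h(s',a)\Big\},$$
$$Q_h(s,a)=R_h(s,a)+\hat P_xV_{h+1}+He_x,\qquad x=(h,s,a).$$
The maxima run over admissible actions. Act greedily with respect to $Q$.

## III. Online RL and Analysis

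### A. Performance with Passive Memory

**Theorem 1 (Minimax regret with $B$ bits of memory).**

(a) *If $H\ge4$, $S\ge C\log^2(SA)$ and $B\le cD/\log^2(SA)$, then for every $K\ge1$,*
$$\mathfrak R(B,K)=\widetilde\Theta\left(HK\min\left\{1,\sqrt{\frac{H^2SA}{B+HK}}\right\}\right).$$

(b) *If $B\le D\log_2K$, then*
$$\frac{c}{\sqrt H\,S^6(2+B/D)^6}\ \le\ \frac{\mathfrak R(B,K)}{\sqrt K\,2^{-B/(2D)}}\ \le\ CH^2S^2A\sqrt{\log(HSAK)}.$$

*Proof:* Part (a) follows from Theorems 2 and 4, and part (b) from Theorems 3 and 5. ∎

In part (a), the regret per episode depends on the two resources only through $B+HK$, the number of stored bits plus the number of online steps. In part (b), each further bit per parameter has the same effect as halving $K$.

**Corollary 1.1 (Optimal memories are poor models).** *Fix $S,A,H$ and $\beta\in(0,1)$, and let $B=\lfloor\beta D\log_2K\rfloor$. As $K\to\infty$,*
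$$\mathfrak R(B,K)=K^{(1-\beta)/2+o(1)}.$$
*Every sequence of schemes that attains this exponent has worst-case first-episode regret at least $K^{-o(1)}$.*

*Proof:* See Appendix D. ∎

A rounded copy of $P$ of the same size gives first-episode regret $K^{-\Omega(1)}$. By the corollary, any memory that permits this has a strictly suboptimal regret exponent. Thus the quality of a memory for offline planning does not determine its value online.

### B. Regret Lower Bound

The first lemma limits what a code can gain by linking rows. Suppose a random half of the rows cannot be sampled. Then the memory says little about a typical row, even to a learner that knows all the other accessible rows exactly.

**Lemma 1.** *Let $(\theta_x)_{x\in\mathcal X}$ be finitely many independent discrete variables, and let $\Omega$ be independent of them. Let $M$ be a $B$-bit function of $(\theta,\Omega)$, and let $T$ be an independent, uniformly random subset of $\mathcal X$. Then*
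$$\sum_xI\big(\theta_x;M,\Omega,T,\theta_{T\setminus x}\big)\le2B\log2.$$

*Proof:* Put $f_x(t)=I(\theta_x;M\mid\Omega,\theta_t)$. By independence, the term for $x$ is $\mathbb Ef_x(T\setminus x)=2\,\mathbb E[\mathbf 1\{x\notin T\}f_x(T)]$. For fixed $t$, independence also gives
$$\sum_{x\notin t}f_x(t)\le I(\theta_{\mathcal X\setminus t};M\mid\Omega,\theta_t)\le B\log2.\qquad∎$$

**Theorem 2 (Lower bound for small memory).** *Let $H\ge4$.*

(a) *If $S\ge C$ and $B\le cD$, then, even for unrestricted tasks,*
$$\mathfrak R(B,K)\ge c\min\Big\{HK,\ \sqrt{H^3SK},\ K\sqrt{H^4SA/B}\Big\}.$$

(b) *If $S\ge C\log^2(SA)$ and $B\le cD/\log^2(SA)$, then*
$$\mathfrak R(B,K)\ge\frac{c}{\log(SA)}\min\Big\{HK,\ \sqrt{H^3SAK},\ K\sqrt{H^4SA/B}\Big\}.$$

*Proof:* See Appendices A–C. ∎

For large memories, we treat each binary digit of the parameters as a separate question that a task can ask. The memory cannot answer all of them.

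**Lemma 2.** *Fix a scheme and let $J=\lceil B/D\rceil+1$. Every set of $J$ positive integers contains a $j$ with the following property. For some distribution over instances with unrestricted tasks, each of the first $\min\{K,4^j\}$ episodes has average regret at least $c\,2^{-j}/(\sqrt HS^6J^6)$.*

*Proof:* See Appendix D. ∎

**Theorem 3 (Lower bound for large memory).** *If $B\le D\log_2K$, then, even for unrestricted tasks,*
$$\mathfrak R(B,K)\ge\frac{c\sqrt K\,2^{-B/(2D)}}{\sqrt HS^6(2+B/D)^6}.$$

*Proof:* Let $\ell=\log_2K$, so that $J\le\ell+2$. Apply Lemma 2 to the $J$ consecutive integers starting at $\lceil(\ell-J)/2\rceil+2$. They are positive and lie in $[(\ell-J)/2,(\ell+J)/2+2]$. Each therefore satisfies
$$2^{-j}\min\{K,4^j\}\ge\tfrac14\sqrt K\,2^{-J/2}\ge\tfrac18\sqrt K\,2^{-B/(2D)}.\qquad∎$$

### C. Regret Upper Bound

The upper bound for small memories is a direct consequence of known results.

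**Theorem 4 (Replay scheme).** *The replay scheme has regret*
$$\widetilde O\Big(\min\Big\{HK,\ \sqrt{H^3SAK},\ K\sqrt{H^4SA/B}\Big\}\Big).$$

*Proof:* The learner may treat inadmissible actions as leading, with no reward, to an extra absorbing state with no reward. It plays arbitrary admissible actions in their place. This preserves $V^*$ and does not lower the return, so we may assume the task is unrestricted.

By [6, Thm. 1], there is an online algorithm with regret at most $C\sqrt{H^3SAK\log^5(HSAK/\delta)}$ with probability $1-\delta$, for every $K$. Take $\delta=1/(2K)$.

The finite-horizon theorem of [8] states that, for every $\varepsilon\in(0,H]$, planning from $CH^3\varepsilon^{-2}\log(HSA/\delta)$ independent samples per row gives an $\varepsilon$-optimal policy with probability $1-\delta$. Take $\delta=1/(B+2)$ and solve for $\varepsilon$. If the solution exceeds $H$, use the trivial bound $HK$. ∎

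In the residue scheme, interaction supplies the leading digits of each transition probability and the memory supplies the next $\lfloor B/D\rfloor$. Exploration of a row can then stop after about $K2^{-B/D}$ visits.

**Theorem 5 (Residue scheme).** *If $B\le D\log_2K$, the residue scheme has regret at most*
$$CH^2S^2A\sqrt{K\log(HSAK)}\;2^{-B/(2D)}.$$

*Proof:* See Appendix E. ∎

## IV. Conclusions and Future Work

When memory is smaller than the model, raw transitions are a minimax-optimal use of it up to logarithms. When memory is larger than the model, the best use is to store the digits that are most costly to learn online.

Three gaps remain. First, the factor $\sqrt A$ in the online term of Theorem 2(b) uses tasks that forbid actions. For unrestricted tasks, our small-memory bounds match when $A$ is bounded or $B\ge AHK$, and otherwise differ by at most $\sqrt A$, apart from logarithms. Second, we do not determine the polynomial prefactor in Theorem 1(b), or the regret in the polylogarithmic window of $B$ between the regimes. Third, we do not treat the discounted and continuous settings of [1].

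## Appendix

Each lower bound fixes a scheme and bounds its average regret over a random instance. We use two standard facts. For independent $X_i$, we have $\sum_iI(X_i;Y)\le I(X;Y)$. The KL divergence of a sign with mean $\xi$ from a fair sign lies in $[\xi^2/2,\xi^2]$.

### A. The environment for Theorem 2

Let $m=\lfloor S/2\rfloor$ and $H_0=\lfloor H/2\rfloor$. Take $n=gw\le S/8$ positions, split into $g\le H$ groups of size $w$. Put $\lambda=g/(16H)$.

There are $m$ *hubs*. For each position $\ell$ and sign $\sigma$ there is also a *door* $(\ell,\sigma)$ and an absorbing *room* $(\ell,\sigma)$. Any remaining states are unreachable. Episodes start at a uniformly random hub.

Each hub row $x$ has a vector $\xi_x\in[-1,1]^n$, with $\xi_x=0$ after stage $H_0$. With probability $1-\lambda$, the row leads to a uniform hub. Otherwise it leads to a door $(\ell,\sigma)$, where $\ell$ is uniform and $\sigma$ has mean $\xi_x(\ell)$. At a door, action $1$ enters the corresponding room and every other action leads to a uniform hub.

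A task selects a group $G$ and signs $\chi\in\{\pm1\}^G$. The doors and rooms $(\ell,\chi(\ell))$ with $\ell\in G$ are *good*, and the others are *bad*. Good rooms pay $1$ per step, bad rooms pay $0$, and doors pay $1/4$. Hub actions pay at most $1/4$, and each hub always has an admissible action that pays $1/4$. All actions outside hubs are admissible. Write
$$Z_x=\frac1w\sum_{\ell\in G}\xi_x(\ell)\chi(\ell).$$

**Lemma 3.** *Let $H\ge4$ and $h\le H_0$. In every such instance:*

(i) *For hub rows $x=(h,i,a)$, we have $Q_h^*(i,a)=R_h(i,a)+b_h+c_hZ_x$. Here $b_h$ and $c_h$ do not depend on $(i,a)$, and $1/256\le c_h\le1/32$.*

(ii) *$\mathbb P(s_h^k\text{ is not a hub})\le1/8+8r_k/H$.*

*Proof:* Row $x$ reaches a good door with probability $(1+Z_x)/(32H)\le1/(16H)$. So the probability of ever reaching one is at most $1/16$.

At stage $h+1$ there are $t=H-h\ge2$ steps left. All good doors have a common value $V^+\ge t-3/4$. All bad doors have a common value $V^-\le t/4+t/16$. Hence $H/8\le t/4\le V^+-V^-\le H$. This gives (i) with $c_h=(V^+-V^-)/(32H)$.

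For (ii), the agent is at a door with probability at most $\lambda\le1/16$, and in a good room with probability at most $1/16$. An agent that enters no room can earn $1/4$ per step. Entering a bad room before stage $H_0$ therefore contributes at least $H/8$ to the sum in (1), and has probability at most $8r_k/H$. ∎

We generate hub choices in advance. For each $(k,h)$, draw an independent uniform index $i_h^k$, which is used if the agent is at a hub at that step.

We also use the following choice of parameters. For an integer $n_1\ge1$,
$$g=\min\{H,n_1\},\quad b=\lceil n_1/g\rceil\quad\text{satisfy}\quad n_1\le gb\le2n_1,\quad b\le1+n_1/H.\tag{2}$$

### B. Proof of Theorem 2(a)

*The instance.* Let $A_0=\lfloor A/2\rfloor$. Apply (2) with $n_1=1+\lfloor400B/(H_0mA_0)\rfloor$, and set $w=b$. The hypotheses ensure $n\le S/8$. Put
$$\alpha^2=\min\{1,\ H_0mw/(16K)\}.$$

Label hub actions $(j,\sigma)$ with $j\le A_0$ and $\sigma=\pm1$. A leftover action has $\xi=0$. For $h\le H_0$, draw independent uniform $\zeta_{h,i,j}\in\{\pm1\}^n$, and give action $(j,\sigma)$ at $(h,i)$ the vector $\sigma\alpha\zeta_{h,i,j}$.

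The task draws $G$, $\chi$ and an index $j^*$ uniformly, independently of $\zeta$. At hubs, the actions $(j^*,\pm1)$ pay $1/4$ and the others pay $0$. Every action is admissible.

*Information.* We generate all transitions from a tape that does not depend on the task. Its entry for $(k,h)$, with $h\le H_0$, contains $i_h^k$, a flag that is raised with probability $\lambda$, and a uniform position $\ell$. If the flag is raised, the entry also contains, for every $j$, an independent sign with mean $\alpha\zeta_{h,i_h^k,j}(\ell)$. Action $(j,\sigma)$ uses the $j$th sign multiplied by $\sigma$. All other transition randomness is independent of $\zeta$ and is included in the tape.

Comparison with a tape of fair signs gives
$$I(\zeta;M,U,\text{tape})\le B+KH_0\lambda A_0\alpha^2\le B+KgA_0\alpha^2/32.$$
Let $v_h$ be the average of $\mathbb E\big[\mathbb E[\zeta_e\mid M,U,\text{tape}]^2\big]$ over the $mA_0n$ entries $e$ of stage $h$. The two standard facts yield
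$$\frac1{H_0}\sum_{h\le H_0}v_h\le\frac{2B}{H_0mA_0n}+\frac{K\alpha^2}{16H_0mw}\le\frac1{100}.\tag{3}$$

*Regret.* Fix an episode $k$ whose average regret $r_k$ is at most $H/64$, and a stage $h\le H_0$. Let $E$ be the event that the agent is at a hub. Lemma 3(ii) gives $\mathbb P(E^c)\le1/4$. Define
$$X=\frac1w\sum_{\ell\in G}\zeta_{h,i_h^k,j^*}(\ell)\chi(\ell).$$
Let $\varsigma=\sigma$ if the agent plays $(j^*,\sigma)$ at a hub, and $\varsigma=0$ otherwise. By Lemma 3(i), this step contributes at least $\frac{\alpha}{256}(\mathbf 1_E|X|-\varsigma X)$ to (1).

The variable $X$ is an average of $w$ independent fair signs. Thus $\mathbb EX^2=1/w$, and the sharp Khinchin inequality [23] gives $\mathbb E|X|\ge1/\sqrt{2w}$. By Cauchy–Schwarz,
$$\mathbb E[\mathbf 1_E|X|]\ge\frac1{\sqrt{2w}}-\frac1{2\sqrt w}\ge\frac1{5\sqrt w}.$$

Let $\hat\zeta$ be the conditional mean of $\zeta$ given $M$, $U$ and the tape before this step. The task and $i_h^k$ are independent of $\zeta$ and these conditioning variables. Together with the conditioning variables, they determine $\varsigma$. Therefore
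$$\mathbb E[\varsigma X]\le\mathbb E\Big|\frac1w\sum_{\ell\in G}\hat\zeta_{h,i_h^k,j^*}(\ell)\chi(\ell)\Big|\le\sqrt{v_h/w}.$$
The last step takes the second moment over the task and $i_h^k$. It also uses that conditioning on the whole tape can only increase $\mathbb E\hat\zeta_e^2$.

Sum over $h$ and use (3) with concavity of the square root. Every episode then satisfies
$$r_k\ge\min\Big\{\frac H{64},\ \frac{\alpha H_0}{2560\sqrt w}\Big\}.$$
Finally, $\alpha^2/w=\min\{1/w,\ H_0m/(16K)\}$, and $w\le C(1+B/(H^2SA))$ by (2). ∎

### C. Proof of Theorem 2(b)

Let $\eta=1/50$ and $p=1/(A-1)$. If $p>\eta^2$, then $A$ is bounded and part (a) applies. Assume $p\le\eta^2$.

*The instance.* Apply (2) with $n_1=1+\lfloor2pB/(\eta^2H_0m)\rfloor$, and set
$$\Lambda=\lceil2\log(100SA)\rceil,\qquad w=16b\Lambda^2,\qquad\varepsilon^2=\min\Big\{\frac1{b\Lambda^2},\ \frac{\eta^3Hm}{pK}\Big\}.$$
The hypotheses ensure $n\le S/8$.

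For each group, draw $b(A-1)$ independent codewords $\chi_q$. Each has fair signs on its group and zeros elsewhere. Let $\Omega$ consist of this codebook and the seed $U$.

At hubs, action $1$ has $\xi=0$ and is always admissible. Let $\mathcal X$ be the other hub rows with $h\le H_0$. For each $x\in\mathcal X$ and each $q$, draw $\theta_{x,q}\sim\mathrm{Ber}(p)$ independently. Define $\xi_x$ by clipping each coordinate of $\varepsilon\sum_q\theta_{x,q}\chi_q$ to $[-1,1]$.

The task draws a uniform $q$ and uses its group and codeword. It also draws a uniform subset $T\subseteq\mathcal X$ and forbids the rows in $\mathcal X\setminus T$. All hub actions pay $1/4$. Call $x$ *planted* if $\theta_{x,q}=1$. Let $\mathcal R$ denote the average total regret. We may assume $\mathcal R\le HK/320$.

*Step 1: many hubs have a unique best action.* Fix $x$ and $q$. The number of $q'$ in the group of $q$ with $\theta_{x,q'}=1$ is binomial with mean $b$. Since $\Lambda\ge6$, Chernoff's bound shows that it exceeds $b\Lambda$ with probability at most $2^{-b\Lambda}$.

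Suppose it does not. By Hoeffding's inequality, clipping occurs somewhere in this group with probability at most $2we^{-\Lambda/2}$. The same inequality gives
$$\mathbb P\Big(\Big|\frac1w\sum_{q'\ne q}\theta_{x,q'}\langle\chi_{q'},\chi_q\rangle\Big|>\frac14\Big)\le2e^{-w/(32b\Lambda)}=2e^{-\Lambda/2}.$$
Thus, with probability at least $1-A(2S+3)e^{-\Lambda/2}\ge19/20$, all rows of $\mathcal X$ at a given $(h,i)$ satisfy
$$|Z_x-\varepsilon\theta_{x,q}|\le\varepsilon/4.\tag{4}$$

Call $(h,i)$ *sharp* if (4) holds there and exactly one admissible action is planted. The second condition has probability $\frac12(1-p/2)^{A-2}\ge1/4$. Hence $\mathbb P(\text{sharp})\ge1/5$. By Lemma 3(i), every unplanted admissible action at a sharp pair loses at least $\varepsilon/512$.

In a fixed instance, Lemma 3(ii) shows that $(h,i)$ is visited at least $\frac1m(\frac78K-\frac8H\sum_kr_k)$ times in expectation. The expected total number of visits to sharp pairs is therefore at least
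$$H_0\Big(\frac7{40}K-\frac{8\mathcal R}{H}\Big)\ge0.15\,KH_0.\tag{5}$$

*Step 2: a lightly sampled row is hard to recognize.* Let $t=\lfloor pK/(\eta m)\rfloor$. Let $Y_x$ be the first $t$ outcomes of row $x$, generated in advance. An outcome is either a door or the symbol "hub". Put
$$W_x=(M,\Omega,T,\theta_{T\setminus x},Y_x).$$
This variable does not depend on the task's index $q$.

We have $\mathbb E\xi_x(\ell)^2\le\varepsilon^2b$. Comparison with outcomes drawn under $\xi=0$ shows that $Y_x$ adds at most $t\lambda\varepsilon^2b$ to the information about $\theta_x=(\theta_{x,q})_q$. Since $|\mathcal X|=H_0m/p$, Lemma 1 gives
$$\frac1{|\mathcal X|}\sum_xI(\theta_x;W_x)\le\frac{2pB}{H_0m}+t\lambda\varepsilon^2b.$$

Let $\tau_{x,q}$ be the total variation distance between the law of $W_x$ and its law given $\theta_{x,q}=1$. Pinsker's inequality gives $I(\theta_{x,q};W_x)\ge2p\tau_{x,q}^2$. The vector $\theta_x$ has $gb/p$ independent coordinates, so
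$$\operatorname*{avg}_{x,q}\tau_{x,q}^2\le\frac{pB}{H_0m\,gb}+\frac{t\varepsilon^2}{32H}\le\frac{\eta^2}2+\frac{\eta^2}{32}\le\eta^2.\tag{6}$$

*Step 3: planted rows are rarely played.* Fix $q$ and $(h,i)$. Let $N_x$ be the number of plays of $x$, and let $F_x=\{N_x>t\}$. Let $\bar N=\#\{k:i_h^k=i\}$, which is binomial with mean $K/m$.

Rows in $\mathcal X\setminus T$ are never played. The run up to the $(t+1)$st selection of $x$ is therefore determined by $W_x$, the hub indices, and the noise driving the other rows. The indices and this noise are independent of $(W_x,\theta)$. Conditioning on them gives
$$\mathbb E[\theta_{x,q}\mathbf 1_{F_x}\bar N]\le p\,\mathbb E[\mathbf 1_{F_x}\bar N]+p\,\tau_{x,q}K/m.$$

Now sum over the $1/p$ rows of $\mathcal X$ at $(h,i)$. We have
$$N_x\le t+\mathbf 1_{F_x}\bar N,\qquad\sum_x\mathbf 1_{F_x}\le\frac{\bar N}{t+1},\qquad\mathbb E\bar N^2\le\frac Km\Big(1+\frac Km\Big).$$
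It follows that
$$\sum_x\mathbb E[\theta_{x,q}N_x]\le\frac Km\Big(\frac p\eta+p+\eta+p\sum_x\tau_{x,q}\Big).$$
Sum over $(h,i)$, average over $q$, and apply (6) and $p\le\eta^2$. The expected number of plays of planted rows is at most $4\eta KH_0=0.08\,KH_0$.

Together with (5), this gives $\mathcal R\ge0.07\,KH_0\,\varepsilon/512$. Since $b\le C(1+B/(H^2SA))$ by (2), the definition of $\varepsilon$ gives the theorem. ∎

### D. Proofs of Lemma 2 and Corollary 1.1

Set $\eta=1/(64SJ^2)$ and $\kappa=\eta/(6\sqrt HS^3)$. Note that $\kappa\le1/(32S^3)$.

*Step 1: a family with $D$ parameters.* Let $\mu_0$ be uniform, and let $\delta_z$ be the point mass at $z$. Let $P^0(\cdot|s,a)$ be uniform, except that $\frac1{2S}(\delta_s-\delta_S)$ is added when $a=2$.

The vector $\theta\in[0,\kappa]^D$ has two kinds of coordinates:

- $v_h(s,a,z)$ for $h\le H-1$, all $s$, $a\ge2$ and $z<S$;
- $y_h(s,z)$ for $h\le H-2$ and $s,z<S$.

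Their number is $(H-1)S(A-1)(S-1)+(H-2)(S-1)^2=D$.

Define $(S-1)\times(S-1)$ matrices by
$$\Gamma_h(s,z)=\tfrac1{2S}\mathbf 1\{s=z\}+v_h(s,2,z),\qquad u_{h+1}=\Gamma_h^{-1}y_h.$$
Put $u_1=0$, $u_h(S,\cdot)=0$ and $v_h(\cdot,1,\cdot)=0$. The kernel is
$$P_h^\theta(\cdot|s,a)=P^0(\cdot|s,a)+\sum_{z<S}\big(u_h(s,z)+v_h(s,a,z)\big)(\delta_z-\delta_S).$$

In the maximum row-sum norm, $\Gamma_h$ is within $S\kappa\le1/(4S)$ of $\frac1{2S}\mathrm{Id}$. Hence $\|\Gamma_h^{-1}\|\le4S$, and the entries of $u_h$ are at most $4S\kappa$ in absolute value. Every transition probability is thus at least $\frac1{2S}-4S^2\kappa\ge\frac1{4S}$.

Suppose $\|\theta-\theta'\|_\infty\le\Delta$. The identity
$$u-u'=\Gamma^{-1}\big[(y-y')-(\Gamma-\Gamma')u'\big]$$
bounds the entries of $u-u'$ by $(4S+\frac12)\Delta$. So the entries of $P^\theta$ and $P^{\theta'}$ differ by at most $4S^2\Delta$. Bounding KL divergence by $\chi^2$ divergence gives
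$$\mathrm{KL}(P_x^\theta\,\|\,P_x^{\theta'})\le64S^6\Delta^2.\tag{7}$$

*Step 2: a task for each coordinate.* Fix a coordinate $\theta_i$ and a threshold $\tau\in[0,\kappa]$. We construct an unrestricted task, depending only on $(i,\tau)$, and a triple $(h,s,a)$ such that
$$Q_h^*(s,a)-Q_h^*(s,1)=(\theta_i-\tau)/4.\tag{8}$$
Every action at $(h,s)$ other than $1$ and $a$ will lose at least $1/4$. Set $R_h(s,1)=1/2$, and let all rewards not specified below be zero.

If $\theta_i=v_h(s,a,z)$, set
$$R_{h+1}(z,\cdot)=\tfrac14,\qquad R_h(s,a)=\tfrac12-\tfrac14\big(\tau+P^0(z|s,a)-1/S\big).$$
Then (8) holds. Action $1$ has value at least $1/2$, and the actions other than $1,a$ have value at most $1/4$.

If $\theta_i=y_h(s,z)$, take $a=2$ and set
$$R_{h+2}(z,\cdot)=\tfrac14,\qquad R_{h+1}(\cdot,1)=\tfrac14,\qquad R_h(s,2)=\tfrac12-\tfrac\tau4.$$
Action $1$ is optimal at stage $h+1$, so $V_{h+1}^*(z')=\frac14+\frac14(1/S+u_{h+1}(z',z))$. Equation (8) follows from $\Gamma_hu_{h+1}=y_h$. At $(h,s)$, action $1$ has value at least $3/4$, and the actions other than $1,2$ have value at most $1/2$.

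*Step 3: an uncertain digit.* Draw $\theta$ uniformly. Let $\theta_i^{(j)}$ be the $j$th binary digit of $\theta_i/\kappa$, and let $\theta^{(<j)}$ collect the earlier digits of all coordinates. The chain rule gives
$$\sum_jI\big(\theta^{(j)};M\mid U,\theta^{(<j)}\big)\le B\log2.$$
For the given set $\mathcal J$ of $J$ integers, it follows that
$$\sum_{j\in\mathcal J}\sum_i\mathsf H\big(\theta_i^{(j)}\mid M,U,\theta^{(<j)}\big)\ge JD-B\ge D.$$
Fix $(i,j)$ whose term is at least $1/J$.

Let $\pi$ be the smaller of the two conditional probabilities of this digit given $(M,U,\theta^{(<j)})$. Binary entropy at $\pi$ is at most $2\sqrt\pi$, so $\mathbb E\pi\ge1/(4J^2)$.

*Step 4: regret.* Let $\Delta=\kappa2^{-j}$, and let $\theta'$ be the center of the cube determined by $\theta^{(<j)}$. Use the task of Step 2 with $\tau=\theta_i'$. Almost surely, the optimal action at $(h,s)$ is $a$ if $\theta_i^{(j)}=1$, and is $1$ otherwise.

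Fix $k\le\min\{K,4^j\}$. A *mistake* is the event that episode $k$ visits $(h,s)$ and does not play the action indicated by this digit.

Consider first a modified run in which the memory is computed from $P^\theta$ but transitions follow $P^{\theta'}$. Given $(M,U,\theta^{(<j)})$, this run is independent of the digit. It visits $(h,s)$ with probability at least $1/(4S)$. A mistake therefore has probability at least $\mathbb E\pi/(4S)\ge4\eta$.

By (7) and the chain rule, the KL divergence between the true and modified runs through episode $k$, taken jointly with $(\theta,U)$, is at most
$$4^jH\cdot64S^6\Delta^2=64HS^6\kappa^2\le2\eta^2.$$
Their total variation distance is at most $\eta$ by Pinsker's inequality. Also, $|\theta_i-\tau|$ is uniform on $[0,\Delta]$, so it is below $\eta\Delta$ with probability $\eta$.

In the true run, a mistake that costs at least $\eta\Delta/4$ thus has probability at least $2\eta$. By (1), the average regret of episode $k$ is at least
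$$\frac{\eta^2\Delta}{2}=\frac{c\,2^{-j}}{\sqrt HS^6J^6}.$$
This proves Lemma 2. ∎

*Proof of Corollary 1.1:* The exponent follows from Theorem 1(b). For the second claim, let $\ell=\log_2K$ and fix $0<\omega<\min\{\beta,(1-\beta)/2\}$.

Apply Lemma 2 to the first $\lceil\omega\ell\rceil$ positive integers together with the $J-\lceil\omega\ell\rceil$ integers nearest to $\ell/2$. The two parts are disjoint for large $K$. If $j$ lies in the second part, the regret is at least $K^{(1-\beta+\omega)/2-o(1)}$, which contradicts optimality for large $K$. So $j$ lies in the first part, and the first episode has regret at least $K^{-\omega-o(1)}$. Since $\omega$ can be arbitrarily small, the claim follows. ∎

### E. Proof of Theorem 5

Let $L=\log(HSAK)$. By Hoeffding's inequality and a union bound, with probability at least $1-1/(HK)$, every empirical transition probability based on $n\le K$ samples is within $\rho(n)$ of the truth. Consider an episode at whose start all these bounds hold.

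*Decoding.* If $\nu<4$, no row is ever mature. Otherwise, let $x$ be mature and let $y$ be the chosen row of its class. For $z<S$,
$$\Big|m_x(z)-m_y(z)-\frac{\bar P_x(z)-\bar P_y(z)}{\epsilon}\Big|<1+\frac{2\rho(n_0)}{\epsilon}=1+\frac\nu4\le\frac\nu2.$$
Hence $d_x(z)=m_x(z)-m_y(z)$.

Define the shift of a class as $u=\bar P_y-P_y$, or $u=0$ if the class has no mature row. For a mature row, the first $S-1$ coordinates of $\hat P_x-P_x-u$ are at most $\epsilon$ in absolute value. For an immature row, every coordinate is at most $\rho(n_x)+\rho(n_0)$ in absolute value. In both cases the coordinates sum to zero, and
$$\|\hat P_x-P_x-u\|_1\le e_x.\tag{9}$$

*The shifts do not affect decisions.* Write $u_h$ for the shift at stage $h\ge2$, and $u_{1,s}$ for the shifts at stage $1$. Define
$$c_H=0,\qquad c_h=c_{h+1}+u_hV_{h+1}\quad(2\le h<H),\qquad c_1(s)=c_2+u_{1,s}V_2.$$
Put $\tilde Q_h=Q_h-c_h$ for all $h$, and $\tilde V_h=V_h-c_h$ for $h\ge2$. The learner is also greedy with respect to $\tilde Q$.

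The truncation in step 4 keeps the span of $V_{h+1}$ at most $H$. Thus (9) gives, for every row $x=(h,s,a)$,
$$0\le\tilde Q_h(s,a)-R_h(s,a)-P_x\tilde V_{h+1}\le2He_x.\tag{10}$$

Backward induction with the left inequality shows that $\tilde Q_h\ge Q_h^*$ for all $h$ and $\tilde V_h\ge V_h^*$ for $h\ge2$. Truncation preserves this because
$$H+\min_{s'}\max_a\tilde Q_h(s',a)\ge H\ge V_h^*(s).$$
Moreover, $\tilde V_h(s)\le\max_a\tilde Q_h(s,a)$. Unrolling the right inequality of (10) along the greedy policy therefore bounds the regret of the episode by $2H\,\mathbb E\sum_{h<H}e_{x_h}$, where $x_h$ is the row visited at stage $h$.

*Summing the errors.* A row is visited at most once per episode. Its visits while immature contribute at most
$$2S\sum_{n<n_0}\rho(n)\le6S\sqrt{Ln_0}.$$
All visits to mature rows together contribute at most $2S\epsilon HK$. Failure of the confidence bounds adds at most $1$ to the expected regret. Hence
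$$\sum_kr_k\le12H^2S^2A\sqrt{Ln_0}+4H^2SK\epsilon+1.$$
Since $\nu\le K$, we have $n_0\le2K/\nu$ and $K\epsilon\le8\sqrt{LK/\nu}$. The theorem follows from $\nu\ge2^{B/D}/2$. ∎
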